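\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\Sol}{\mathcal S}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Stable Superconvergence of Online Optimization\\ Is Equivalent to a Horizon-Uniform Error Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Na and Anitescu showed that one Newton step per horizon shift tracks the solution of a long equality-constrained dynamic program with an error exponentially small in the receding-horizon length, assuming second-order sufficiency and controllability. We identify the condition behind this \textit{superconvergence}. Our setting is a chain of smooth maps constrained to arbitrary closed sets, which includes the optimality conditions of constrained control problems and of dynamic games. Suppose that, near a solution and uniformly in the full horizon, the $\ell^q$ distance to the solution set is at most $\kappa$ times the $\ell^1$ residual for some finite $q$. We prove that sensitivity then decays exponentially, and that one regularized Newton step per shift superconverges from a nearby guess when the lag is large enough. No further second-order condition, constraint qualification, uniqueness, or terminal cost is needed, although the step is a nonconvex subproblem when the sets are nonconvex. Conversely, the error bound is necessary for any method, online or offline, to halve the residual stably, that is, with a displacement bounded by a multiple of the residual. Our exponent has the optimal order in $\kappa$, and the result fails for $q=\infty$. Under uniform metric regularity, lag one and a single linear solve per sample suffice, and if the assumptions hold globally, any guess with bounded residual may be used.
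\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{odel} predictive control (MPC) replaces a decision problem over a long horizon by a sequence of problems over a short moving window. It is used wherever data arrive as a stream, from process control and power systems to games among several decision makers \cite{Hall}.

The basic example of the long problem is the nonlinear dynamic program
\begin{equation}\label{pro:1}
\min_{x,u}\ \sum_{k=0}^{N-1}g_k(x_k,u_k)+g_N(x_N)\quad\text{s.t.}\quad x_{k+1}=f_k(x_k,u_k),\quad h_k(x_k,u_k)\le0,\quad x_0=\bar x_0,
\end{equation}
whose stage functions need not vary slowly with $k$. Its Karush--Kuhn--Tucker (KKT) conditions, like those of a dynamic game, couple only neighboring stages. They have the form
\begin{equation}\label{pro:2}
F_k(y_k,y_{k+1})\in Q_k,\qquad k=0,1,\ldots,N-1,
\end{equation}
where $y_k$ collects the primal and dual variables of stage $k$, $F_k$ is smooth, and $Q_k$ is closed. We work with \eqref{pro:2} throughout. An \textit{online method with lookahead $M$} must produce stage $k$ of its output from the conditions with index less than $k+M$ and from stages up to $k+M$ of a guess $y^0$.

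An online method is short of both information and time, and real-time schemes therefore take one Newton step per window \cite{Diehl,Zavala,Zanelli}. Na and Anitescu \cite{NA} discovered that this economy can be almost free. For \eqref{pro:1} without inequalities, they proved that one step per shift brings the middle stages exponentially close, in $M$, to the full-horizon solution. They called this superconvergence. Their proof uses a uniform second-order sufficient condition (SOSC) and controllability to design a terminal cost that makes each truncated problem well posed. Inequality constraints, the multiplier estimate in the terminal cost, lag one, and global convergence were left open.

We ask which problems superconverge. The approach of \cite{NA} cannot answer this, since a well-conditioned system may have no well-conditioned square truncation (Section~\ref{sec:5}). Our answer involves only the full-horizon problem. For maps with bounded Lipschitz Jacobians, and with all constants independent of $N$, we prove the following.
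\begin{enumerate}[label=(\roman*)]
\item A local error bound from the $\ell^1$ residual to the $\ell^q$ distance, with $q<\infty$, implies exponential decay of sensitivity, even if solutions are not isolated (Theorem~\ref{thm:1}).
\item Under this bound, one regularized Newton step per shift, with a sufficiently large lag and a guess near a solution, gives an output exponentially close to an exact solution at every stage (Theorem~\ref{thm:3}). The step must minimize a linearized subproblem, which is convex if the $Q_k$ are.
\item The bound is necessary for any method to halve the residual stably (Theorem~\ref{thm:4}). Thus a problem that can be stably improved offline also superconverges online.
\item Under metric regularity, a lag-one variant superconverges with one linear solve per sample, whatever the sets $Q_k$. If the assumptions hold globally, the guess need only have bounded residual (Theorem~\ref{thm:5}).
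\end{enumerate}

The main difficulty is in (i). An error bound provides no invertible linearization and no solution map to differentiate. It only says that some solution is nearby in a norm that sums over the whole horizon. We use instead the fact that two trajectories can be spliced cheaply at a stage where they are close. Repeated splicing repairs a localized residual with an exponentially localized correction. An extremal choice of solution then extends this to residuals spread over the entire horizon.

\vskip4pt
\noindent{\bf Relationship to earlier work:}
\begin{enumerate}[label=(\alph*)]
\item Exponential decay of sensitivity is proved in \cite{NAsens} under SOSC and controllability, and in \cite{Shin} under strong SOSC and linear independence of the active constraints. These results, like \cite{Demko,Grune,Huang}, rest on an invertible linearization. Theorem~\ref{thm:1} needs only Lipschitz continuity of the residuals. It is close in spirit to Datko's theorem that summability implies exponential stability for linear evolutions \cite{Datko}. Its comparison argument is modeled on Caccioppoli inequalities for minimizers \cite{Giaquinta}.
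\item Exponential accuracy of constrained MPC with exactly solved subproblems is shown in \cite{Xu} for linear-quadratic problems, and in \cite{Lin} from decaying perturbation bounds. Gradient steps on a moving window achieve it for strongly convex problems \cite{Li}. A line search for real-time iterations is analyzed in \cite{Na21}, and \cite{FOTD,AOTD} develop offline decomposition methods. These works give sufficient conditions for minimization problems. We know of no earlier characterization, nor of a superconvergence result for nonisolated solutions.
\item Our subproblem is of Levenberg--Marquardt type. For a single fixed problem, it is well known that error bounds can replace nonsingularity in Newton-type methods \cite{Yamashita,Facchinei}. Nonsquare truncations are a known remedy for the finite section method for linear operators \cite{Grochenig}. From \cite{NA} we take the lag, the idea of discarding the tail of a step, and the division of the error into algorithmic and perturbation parts.
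\end{enumerate}

\noindent{\bf Structure of the paper:} Section~\ref{sec:2} states the assumptions, Section~\ref{sec:3} the algorithms, and Section~\ref{sec:4} the convergence results. Section~\ref{sec:5} gives examples showing the limits of the theory, and Section~\ref{sec:6} concludes. Proofs are in the appendices.

\vskip4pt
\noindent{\bf Notations:} Intervals of indices contain integers only. We write $\vee$ and $\wedge$ for maximum and minimum, $(a;b)$ for stacked vectors, and $\|\cdot\|$ for the Euclidean or operator norm. Sequences are indexed by $\mathbb Z$. Stage variables outside $[0,N]$ and conditions outside $[0,N)$ are void and have norm zero. For a sequence $v$, $\|v\|_p$ is the $\ell^p$ norm of $(\|v_k\|)_k$, and $wv=(w_kv_k)_k$ for scalar weights $w$. We often use the \textit{Schur test}: a nonnegative matrix whose row and column sums are at most $c$ has norm at most $c$ on every $\ell^p$.

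\section{Preliminaries}\label{sec:2}

To write the KKT conditions of \eqref{pro:1} as \eqref{pro:2}, let $y_k=(x_k;u_k;\lambda_{k-1};\nu_k)$ for $k<N$ and $y_N=(x_N;\lambda_{N-1})$. With $\mathcal L_k=g_k+\lambda_{k-1}^\top x_k-\lambda_k^\top f_k+\nu_k^\top h_k$, put
\[
F_k=\big(\nabla_{(x_k,u_k)}\mathcal L_k;\ x_{k+1}-f_k;\ -h_k;\ \nu_k\big),\qquad Q_k=\{0\}\times\{(a;b)\ge0:\ a^\top b=0\}.
\]
The equation $x_0=\bar x_0$ is appended to condition $0$, and $\nabla g_N+\lambda_{N-1}=0$ to condition $N-1$. For a game, we stack the conditions of all players. A convex set constraint can be expressed by including the graph of its normal cone as a factor of $Q_k$.

\begin{definition}
The \textit{residual} of $y$ is the sequence $r_k(y)=\dist(F_k(y_k,y_{k+1}),Q_k)$, and the solution set is $\Sol=\{y:r(y)=0\}$. We fix a solution $y^\star$, unknown to the algorithms, and let $\N_\epsilon=\{y:\|y-y^\star\|_\infty\le\epsilon\}$. We write $F=(F_k)_k$ and $Q=\prod_kQ_k$. The Jacobians of $F_k$ and $F$ are $J_k$ and $J$.
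\end{definition}

\begin{assumption}[Smoothness]\label{ass:1}
The sets $Q_k$ are closed and the maps $F_k$ are continuously differentiable. There are $\Upsilon\ge1$ and $\delta\in(0,\infty]$ such that, on $\N_\delta$, each $J_k$ has norm at most $\Upsilon$ and is $\Upsilon$-Lipschitz in $(y_k;y_{k+1})$.
\end{assumption}

In particular, for $y,y'\in\N_\delta$,
\begin{equation}\label{equ:lip}
|r_k(y)-r_k(y')|\le\Upsilon\big(\|y_k-y'_k\|+\|y_{k+1}-y'_{k+1}\|\big).
\end{equation}

\begin{assumption}[Error bound]\label{ass:2}
There are $\kappa\ge1$ and $q\in[1,\infty)$ such that every $y\in\N_\delta$ with $\|r(y)\|_1\le\delta$ admits $s\in\Sol$ with $\|y-s\|_q\le\kappa\|r(y)\|_1$.
\end{assumption}

The usual Euclidean error bound implies Assumption~\ref{ass:2} with $q=2$. Nothing is assumed about truncated problems, and perturbed problems need not be solvable. In Section~\ref{sec:4.4} only, we use the following condition instead (see \cite{Dontchev} for background).

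\begin{assumption}[Metric regularity]\label{ass:3}
There are $\kappa\ge1$ and $p\in[1,\infty]$ with the following property. If $y\in\N_\delta$ and $F(y)-b\in Q$ with $\|b\|_\infty\le2\Upsilon\delta$, then every $b'$ sufficiently close to $b$ admits $y'$ with $F(y')-b'\in Q$ and $\|y'-y\|_p\le\kappa\|b'-b\|_p$.
\end{assumption}

Our estimates depend on the problem only through the constants in these assumptions. They do not involve $N$ or the stage dimensions. The next proposition verifies the assumptions in three settings.

\begin{proposition}\label{prop:1}
Let Assumption~\ref{ass:1} hold and let $\gamma>0$. The following hold with constants independent of $N$, after decreasing $\delta$ in (a) and (b).
\begin{enumerate}[label=(\alph*)]
\item If $Q=\{0\}$ and $J(y^\star)J(y^\star)^\top\succeq\gamma^2I$, then Assumptions~\ref{ass:2} and~\ref{ass:3} hold with $p=q=2$.
\item Let \eqref{pro:2} be the system $Hz+c+G^\top\nu=0$, $0\le h-Gz\perp\nu\ge0$, with equality constraints written as pairs of inequalities. Suppose that $\|H\|\vee\|G\|\le\Upsilon$ and $z^\top Hz\ge\gamma\|z\|^2$ for all $z$. Suppose also that at $y^\star$ the inactive constraints have slack at least $\gamma$, and every linearly independent set of active rows of $G$ has smallest singular value at least $\gamma$. Then Assumption~\ref{ass:2} holds with $q=2$.
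\item Consider a linear-quadratic game with uniformly bounded matrices, uniformly exponentially stable dynamics, and closed convex input sets expressed by normal cones. Suppose that, after eliminating the states, the map stacking each player's gradient in its own inputs is $\gamma$-strongly monotone. Then Assumptions~\ref{ass:2} and~\ref{ass:3} hold with $p=q=2$ and $\delta=\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Case (a) contains the setting of \cite{NA}. There $J$ is the KKT matrix up to a permutation, and \cite[Lemma~2]{NA} shows that the blocks of its inverse decay exponentially away from the diagonal, uniformly in $N$. The inverse is therefore bounded by the Schur test. Case (a) also allows saddle points and continua of equilibria. Case (b) allows state constraints, linearly dependent active constraints, and failure of strict complementarity.

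\section{Online Strategy Without Terminal Conditions}\label{sec:3}

Fix a lag $L\ge1$, a horizon length $M\ge3L$, a rate $\rho\in[1/2,1)$, and a parameter $\mu>0$. Step $i\ge0$ works on the window $[n_1,n_2]$ with
\[
n_2=n_2(i)=(i+1)L,\qquad n_1=n_1(i)=n_2(i)-M.
\]
The first $\lfloor M/L\rfloor$ steps use only conditions known at time $0$ and form a start-up phase. We call $n_2-k$ the \textit{depth} of stage $k$, and give that stage the weight $w^i_k=\omega(n_2(i)-k)$, where
\begin{equation}\label{equ:omega}
\omega(j)=\begin{cases}
\rho^{|j|},& j\le0,\\
1,&0\le j\le2L,\\
\rho^{2L-j},&2L\le j\le M,\\
\rho^{2L-M}\rho^{j-M},&j\ge M.
\end{cases}
\end{equation}
Only depths in $[0,M]$ enter the algorithm; the others serve the analysis. Given the iterate $y^i$, the step $\Delta^i$ is any global minimizer, over $v=(v_{n_1};\ldots;v_{n_2})$, of
\begin{equation}\label{pro:3}
\sum_{k=n_1}^{n_2-1}(w^i_k)^2\dist\big(F_k+J_k(v_k;v_{k+1}),\,Q_k\big)^2+\mu^2\sum_{k=n_1}^{n_2}(w^i_k)^2\|v_k\|^2,
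\end{equation}
where $F_k$ and $J_k$ are evaluated at $y^i$. A minimizer exists by coercivity. We extend $\Delta^i$ by zero outside the window. No condition is added at either end of the window.

\begin{algorithm}[!ht]
\caption{Lag-$L$ Online Strategy Without Terminal Conditions}\label{alg:1}
\begin{algorithmic}[1]
\STATE Input: $M$, $L$, $\rho$, $\mu$, and a guess $y^0$;
\FOR{$i=0,1,\ldots$ while $n_1(i)\le N$}
\STATE Compute $\Delta^i$ from \eqref{pro:3};
\STATE Let $\tau_i$ minimize $\|\Delta^i_k\|$ over $k\in(n_2-L,n_2]$;
\STATE Set $y^{i+1}_k=y^i_k+\Delta^i_k$ for $k\in[n_1,\tau_i)$, and $y^{i+1}_k=y^i_k$ otherwise;
\STATE Output $\hat y_k=y^{i+1}_k$ for $k\in[n_1,n_1+L)$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We also study a \textit{lag-one variant}, defined for every $M\ge1$. It takes $L=1$ and $w^i_k=\rho^{k-n_2(i)}$. In \eqref{pro:3} it replaces $Q_k$ by a single point of $Q_k$ nearest to $F_k(y_k^i,y_{k+1}^i)$. It applies the whole step, $y^{i+1}=y^i+\Delta^i$, and outputs $\hat y_{n_1}=y^{i+1}_{n_1}$.

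\begin{remark}[Overhead]
If $Q=\{0\}$, then \eqref{pro:3} is a positive definite block tridiagonal linear system. It costs $O(Mn^3)$ operations when the stage dimensions are $O(n)$, as does the step in \cite{NA}. If the $Q_k$ are convex, \eqref{pro:3} is a convex program. With complementarity conditions it is nonconvex, and we make no claim about its cost. The lag-one variant always needs only stagewise projections and one block tridiagonal solve.
\end{remark}

\section{Convergence Analysis}\label{sec:4}

The analysis has four parts.
\begin{enumerate}[label=(\alph*)]
\item We show that the error bound localizes exponentially.
\item We derive a one-step recursion for a weighted residual.
\item We deduce superconvergence and prove the converse.
\item We treat the lag-one variant by a dual form of localization.
\end{enumerate}

\subsection{Decay of sensitivity from an error bound}\label{sec:4.1}

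\begin{definition}\label{def:decay}
System \eqref{pro:2} has the \textit{decay property} with constants $C_0\ge1$, $\rho_0\in(0,1)$, and $0<\epsilon_0\le\delta/2$ if every $y\in\N_{\epsilon_0}$ admits $s\in\Sol$ such that
\begin{equation}\label{equ:decay}
\|y_k-s_k\|\le C_0\sum_l\rho_0^{|k-l|}\,r_l(y)\qquad\text{for all }k.
\end{equation}
\end{definition}

For an invertible linear system, \eqref{equ:decay} is the decay of the inverse matrix used in \cite{NA}. In general $s$ depends on $y$, and the same $s$ must serve all stages.

Let $D=\lceil(330\Upsilon\kappa)^q\rceil$, and divide the stages into blocks $B_j=[jD,(j+1)D)$. Write $[v]_j$ for the $\ell^q$ norm of $v$ on $B_j$. We first treat a localized residual.

\begin{lemma}[Local repair]\label{lem:1}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:2} hold. Let $v\in\N_{\delta/2}$ have residual supported in $B_{m-1}\cup B_m\cup B_{m+1}$, with $\eta:=\kappa\|r(v)\|_1\le\delta/4$. Then some $s\in\Sol$ satisfies $[s-v]_j\le22\cdot4^{-|j-m|}\eta$ for all $j$.
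\end{lemma}

\begin{theorem}[Decay of sensitivity]\label{thm:1}
Under Assumptions~\ref{ass:1} and~\ref{ass:2}, the decay property holds with
\[
C_0=10^3\kappa,\qquad\rho_0=2^{-1/D},\qquad\epsilon_0=\frac{\delta}{28\Upsilon\kappa D}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:B} for both results.
\end{proof}

Besides localizing the error bound, the theorem enlarges its range. It applies to every point that is close to $y^\star$ at each stage, although the $\ell^1$ residual of such a point may grow linearly with $N$.

\subsection{One-step error recursion}\label{sec:4.2}

Suppose the decay property holds. Choose $\rho\in(\rho_0,1)$ with $\rho\ge1/2$, and constants
\begin{equation}\label{equ:Gamma}
\Gamma\ge C_0\frac{\rho+\rho_0}{\rho-\rho_0},\qquad\Lambda=2L+\frac1{1-\rho}.
\end{equation}
We measure the residual of the iterate and the incoming residual of the guess by
\[
V_i=\|w^ir(y^i)\|_2,\qquad U_i=\sum_{k\ge n_2(i)-2L}w^i_k\,r_k(y^0).
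\]
Note that $V_i$ includes the stages outside the window.

\begin{theorem}[One-step error recursion]\label{thm:2}
Suppose Assumption~\ref{ass:1} and the decay property hold, with $\rho$ and $\Gamma$ as above. If $y^i\in\N_{\epsilon_0}$ and $2\Gamma V_i\le\epsilon_0\wedge(\mu/\Upsilon)$, then step $i$ of Algorithm~\ref{alg:1} satisfies
\begin{equation}\label{equ:step}
\|w^i\Delta^i\|_2\le2\Gamma V_i,\qquad\Big(\sum_{k=n_1}^{n_2-1}(w^i_k)^2\,r_k(y^i+\Delta^i)^2\Big)^{1/2}\le4\mu\Gamma V_i,
\end{equation}
and
\begin{equation}\label{equ:rec}
V_{i+1}\le\underbrace{4\mu\Gamma\rho^{-L}V_i}_{\text{algorithmic error}}+\underbrace{\Upsilon\Gamma\big(3\rho^L+2L^{-1/2}\big)V_i+U_{i+1}}_{\text{perturbation error}}.
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

The two ends of the window are controlled differently. The defect created at the left end recedes into the past, which gives the factor $\rho^L$. The defect at the right end must be dealt with later. Cutting the step where it is smallest gives the factor $L^{-1/2}$.

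\subsection{Superconvergence and its converse}\label{sec:4.3}

\begin{theorem}[Superconvergence]\label{thm:3}
Suppose Assumption~\ref{ass:1} and the decay property hold; by Theorem~\ref{thm:1}, Assumptions~\ref{ass:1} and~\ref{ass:2} suffice. With $\rho$, $\Gamma$, and $\Lambda$ as in Section~\ref{sec:4.2}, let
\begin{equation}\label{equ:cond}
\rho^L\vee L^{-1/2}\le\frac1{18\Upsilon\Gamma},\qquad0<\mu\le\frac{\rho^L}{24\Gamma},\qquad\epsilon\le\frac{\epsilon_0\wedge(\mu/\Upsilon)}{9\Upsilon\Gamma\Lambda^2}.
\end{equation}
Then for every $M\ge3L$ and every guess $y^0\in\N_\epsilon$, there is $s\in\Sol$ such that the output of Algorithm~\ref{alg:1} satisfies, for all $p\in[1,\infty]$,
\begin{align}
\|\hat y-y^0\|_p&\le4\Gamma\Lambda^2\,\|r(y^0)\|_p,\label{equ:stable}\\
\|r(\hat y)\|_p&\le2\Lambda^2\rho^{M-2L}\,\|r(y^0)\|_p,\label{equ:res}\\
\|\hat y-s\|_p&\le2\Gamma\Lambda^2\rho^{M-2L}\,\|r(y^0)\|_p.\label{equ:super}
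\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

The parameters in \eqref{equ:cond} are independent of $M$ and $N$. With $p=\infty$, \eqref{equ:super} bounds the error at every stage by a constant times $\rho^M\epsilon$. Any rate $\rho\ge1/2$ slower than the decay rate of the problem can be attained.

\begin{remark}\label{rem:const}
With the constants of Theorem~\ref{thm:1}, the choice $\rho=\sqrt{\rho_0}$ gives an error of order $2^{-M/(2D)}$. For fixed $q$ and $\Upsilon$, the exponent is of order $M/\kappa^q$, which is optimal by Section~\ref{sec:5}. If $F$ is affine and $\delta=\infty$, the linearization errors in the proof vanish and $\epsilon_0=\infty$, so the restriction on $\epsilon$ can be dropped.
\end{remark}

We call \eqref{equ:stable} \textit{stability}: the method changes its guess only in proportion to the residual. The next theorem shows that stable superconvergence occurs exactly when the error bound holds.

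\begin{theorem}[Characterization]\label{thm:4}
Consider a family of systems \eqref{pro:2}, of arbitrary lengths and each with a solution $y^\star$, that satisfy Assumption~\ref{ass:1} with common constants. The following are equivalent, where all constants and parameters are common to the family.
\begin{enumerate}[label=(\alph*)]
\item Assumption~\ref{ass:2} holds for some finite $q$, possibly with a smaller $\delta$.
\item The decay property holds.
\item There are $L,\rho,\mu$ and $C,\epsilon>0$ such that, for all $M\ge3L$, $y^0\in\N_\epsilon$, and $p\in[1,\infty]$, Algorithm~\ref{alg:1} satisfies $\|\hat y-y^0\|_p\le C\|r(y^0)\|_p$ and $\|r(\hat y)\|_p\le C\rho^M\|r(y^0)\|_p$.
\item There are $C,\epsilon>0$, a finite $q\ge1$, and for each system a map $y\mapsto y'$ on $\N_\epsilon$, which may use all data and unlimited computation, such that $\|y'-y\|_q\le C\|r(y)\|_1$ and $\|r(y')\|_1\le\frac12\|r(y)\|_1$.
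\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:C}.
\end{proof}

Stability cannot be omitted from (d). The recursion $y_{k+1}=2y_k+d_k$, $y_0=0$, can be solved exactly by simulation, but it has no uniform error bound.

\subsection{Lag one and global convergence}\label{sec:4.4}

Under metric regularity we use a dual estimate. It combines the normal-cone criterion for regularity \cite{Dontchev} with the exponential weights of Combes and Thomas \cite{Combes}. The two fit together because a normal vector to the product $Q$ remains normal when each stage is rescaled separately. Set
\[
\theta=\frac{2\Upsilon\kappa}{1+2\Upsilon\kappa},\qquad\Gamma'=2\kappa\,\frac{1+\sqrt\theta}{1-\sqrt\theta}.
\]

\begin{lemma}\label{lem:2}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:3} hold. Let $y\in\N_\delta$, let $\pi_k$ be a point of $Q_k$ nearest to $F_k(y_k,y_{k+1})$, and let each $\nu_k$ be a nonnegative multiple of $F_k(y_k,y_{k+1})-\pi_k$. Then
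\[
\|\nu_j\|\le2\kappa\sum_k\theta^{|j-k|}\,\|(J(y)^\top\nu)_k\|\qquad\text{for all }j.
\]
\end{lemma}

\begin{theorem}[One linear solve per sample]\label{thm:5}
Suppose Assumptions~\ref{ass:1} and~\ref{ass:3} hold. Given $R>0$, set
\[
\mu=\Upsilon(3+24\Gamma'R),\qquad\rho=\big(1-(2\mu\Gamma')^{-2}\big)^{1/2},\qquad C=\frac{3\Gamma'}{1-\rho}.
\]
Let $\|r(y^0)\|_\infty\le R$ and $\|y^0-y^\star\|_\infty+3CR\le\delta$; the second condition is void if $\delta=\infty$. Then for every $M\ge1$ the lag-one variant satisfies
\begin{equation}\label{equ:global}
\|\hat y-y^0\|_\infty\le C\|r(y^0)\|_\infty,\qquad\|r(\hat y)\|_\infty\le4\mu\Gamma'\rho^M\|r(y^0)\|_\infty.
\end{equation}
If $4\mu\Gamma'\rho^M\le1$, there is also $s\in\Sol$ with $\|\hat y-s\|_\infty\le2C\|r(\hat y)\|_\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:D} for both results.
\end{proof}

When $\delta=\infty$ and $r(0)$ is uniformly bounded, one may start from $y^0=0$, with no estimate of the primal or dual solution. The rate then depends on $R$, and we do not claim that it is optimal.

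\section{Examples}\label{sec:5}

We give three examples that can be solved by hand.

\vskip4pt
\noindent{\bf The exponent has the optimal order.} Let $\kappa\ge4$, $N>M$, and $a=(1-(2/\kappa)^q)^{1/q}$. Consider the scalar system $y_k-ay_{k+1}=d_k$ with $y_N=0$. A unit error in one equation changes the solution by at most $(1-a^q)^{-1/q}=\kappa/2$ in $\ell^q$, and each condition contains at most two equations. Hence Assumptions~\ref{ass:1} and~\ref{ass:2} hold with $\Upsilon=2$ and $\delta=\infty$. Take $d_M=\pm\epsilon$ and all other $d_k=0$. The guess $0$ is within $\epsilon$ of both solutions, whose stages $0$ are $\pm\epsilon a^M$. A method with lookahead $M$ cannot distinguish the two instances when it outputs stage $0$. On one of them its error is at least
\[
\epsilon a^M\ge\epsilon\,4^{-M(2/\kappa)^q}.
\]

\noindent{\bf The exponent $q$ must be finite.} Let $F_k=(y_k;\,y_{k+1}-y_k)$ with scalar $y_k$. Take $Q_k=\{-\epsilon,\epsilon\}\times\{0\}$ for $k<N-1$, and $Q_{N-1}=\{\sigma\epsilon\}\times\{0\}$ with $\sigma=\pm1$. The only solution is $y^\star_k=\sigma\epsilon$. Given $y$, put $\eta=\|r(y)\|_\infty$. For $k<N$, the admissible values nearest to consecutive $y_k$ differ by at most $3\eta$. If $3\eta<2\epsilon$, they all equal $\sigma\epsilon$, and $\|y-y^\star\|_\infty\le2\eta$. Otherwise $\|y-y^\star\|_\infty\le2\epsilon+2\eta\le5\eta$. Thus
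\[
\|y-y^\star\|_\infty\le5\|r(y)\|_\infty\le5\|r(y)\|_1
\]
for all $y$, $N$, and $\epsilon$. Yet for $N>M$, an online method outputs stage $0$ without knowing $\sigma$. Its worst-case error is at least $\epsilon$, the error of the guess $0$, however small $\epsilon$ and however large $M$.

\vskip4pt
\noindent{\bf Terminal conditions can all be ill conditioned.} Two players $j=1,2$ have scalar dynamics $x^j_{k+1}=u^j_k$ and stage costs $(x^j_k-2u^{3-j}_k-d^j_k)^2$ over an infinite horizon, with bounded $d$. Let $y_k=(u^1_k;u^2_k)$, and let $P$ swap the two coordinates. The open-loop Nash conditions are
\begin{equation}\label{equ:game}
y_k-2Py_{k+1}=d_{k+1},\qquad k\ge0.
\end{equation}
Errors $\xi_k$ in these equations are removed by the correction $e_0=0$, $e_{k+1}=P(e_k+\xi_k)/2$, which satisfies $\|e\|_1\le\|\xi\|_1$. The first $N$ equations therefore satisfy Assumptions~\ref{ass:1}--\ref{ass:3} with $\Upsilon=3$, $\kappa=p=q=1$, and $\delta=\infty$, and their solutions extend to equilibria. Started from zero, both of our methods produce bounded actions exponentially close to an equilibrium.

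Now truncate \eqref{equ:game} to the stages $[0,M]$. Make the system square by adding any two equations in $(y_{M-1},y_M)$ whose Jacobian has norm at most $c$, such as those arising from terminal costs or a terminal constraint. The sequence $v_k=(P/2)^kv_0$ solves the homogeneous form of \eqref{equ:game}. Hence the resulting Newton matrix has a singular value at most $3c\,2^{-M}$. Moreover,
\[
y_0=(2P)^My_M+\sum_{j=1}^M(2P)^{j-1}d_j.
\]
If the terminal condition fixes $y_M$ independently of the data, the first action thus grows exponentially with $M$ for suitable bounded data.

\section{Conclusion}\label{sec:6}

For stagewise systems with bounded Lipschitz Jacobians, three local properties are equivalent: a horizon-uniform error bound with finite exponent, exponential decay of sensitivity, and stable superconvergence of one regularized Newton step per shift. SOSC and controllability are one way to obtain the error bound. The equivalence also covers inequality constraints, nonunique multipliers, and games. Under metric regularity, one linear solve per sample suffices, and global assumptions remove the need for a good guess.

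Some limitations remain. Our constants are conservative, and we report no numerical experiments. As in \cite{NA}, the results concern the computed trajectory; feedback from a disturbed plant would need a separate analysis. Under the error bound alone, complementarity conditions make the subproblem nonconvex. It would be useful to find conditions weaker than metric regularity under which a convex subproblem suffices.

\appendices

\section{Proofs of Results in Section~\ref{sec:2}}\label{app:A}

\subsection{Proof of Proposition~\ref{prop:1}}

(a) Let $\delta'=\delta\wedge\gamma/(4\Upsilon)$. On $\N_{\delta'}$ we have $\|J(y)-J(y^\star)\|\le2\Upsilon\delta'\le\gamma/2$. The pseudoinverse $J(y^\star)^\dagger$ is a right inverse of norm at most $1/\gamma$. Hence each iteration $y\leftarrow y-J(y^\star)^\dagger(F(y)-b')$ halves $\|F(y)-b'\|_2$ while the iterates stay in $\N_{\delta'}$. The total $\ell^2$ displacement is at most $2/\gamma$ times the initial value of that norm. Both assumptions follow with $\kappa=1\vee2/\gamma$ and radius $\delta'/(1+\kappa)$.

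(b) Decrease $\delta$ to at most $\gamma/(4\Upsilon)$, and let $C$ denote constants depending on $\Upsilon$ and $\gamma$. Take $y=(z,\nu)\in\N_\delta$ with $\eta=\|r(y)\|_1\le\delta$. Let $(\sigma;\nu')$ be a complementary pair nearest to $(h-Gz;\nu)$. Rows inactive at $y^\star$ have $\sigma_l\ge\gamma-2\Upsilon\delta-\delta>0$, so $\nu'_l=0$. We delete these rows. Then $(z,\nu')$ solves the system with data $c'=-Hz-G^\top\nu'$ and $h'=Gz+\sigma$, and
\[
\|c'-c\|+\|h'-h\|+\|\nu'-\nu\|\le C\eta.
\]

For all data on the segment from $(c,h)$ to $(c',h')$, the constraints are feasible and the primal solution is unique. It has a multiplier supported on a linearly independent set $I$ of rows. For fixed $I$, the data for which this happens form a closed interval of the segment. On that interval a change $(\dot c,\dot h)$ produces the change $G_I^\dagger\dot h_I+n$, where $G_In=0$ and $\gamma\|n\|\le\|\dot c\|+\Upsilon\|\dot h\|/\gamma$. Finitely many such intervals cover the segment, so $\|z-z^\star\|\le C\eta$.

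It follows that $t'=G^\top\nu'$ and $t^\star=-Hz^\star-c$ differ by at most $C\eta$. For $t$ between them, project $\nu'$ onto the nonempty polyhedron $\{\nu\ge0:G^\top\nu=t\}$. The projection is continuous and piecewise affine in $t$, with slope $(G_K^\top)^\dagger$ on a piece where its support is $K$. This slope has norm at most $1/\gamma$, because a least-norm solution is no longer than the solution supported on a basis of the rows in $K$. The projection at $t^\star$ is therefore a multiplier for $z^\star$ within $C\eta$ of $\nu'$.

(c) Consider $F(y)-b\in Q$. By exponential stability, the states and adjoints are affine functions of $(u,b)$ whose linear parts are uniformly bounded in $\ell^2$. Eliminate them, and translate $u$ by the component of $b$ that perturbs it in the normal-cone condition. What remains is a $\gamma$-strongly monotone affine variational inequality on a fixed closed convex set, with a constant term that is Lipschitz in $b$. Its solution exists, is unique, and is $1/\gamma$-Lipschitz in that term. This gives Assumption~\ref{ass:3}. Every $y$ solves a perturbed system with $\|b\|_2=\|r(y)\|_2$, so comparison with $b=0$ gives Assumption~\ref{ass:2}.\qed

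\section{Proofs of Results in Section~\ref{sec:4.1}}\label{app:B}

We use two observations. First, by the choice of $D$, every sequence $e$ satisfies
\begin{equation}\label{pequ:min}
\Upsilon\kappa\min_{k\in B_j}\|e_k\|\le\Upsilon\kappa D^{-1/q}[e]_j\le[e]_j/330.
\end{equation}
Second, let $u,v\in\N_\delta$ and $b\ge a+2$. Let $z$ equal $u$ on $(a,b)$ and $v$ elsewhere. Then $r_k(z)=r_k(v)$ for $k\notin[a,b)$, and \eqref{equ:lip} gives
\begin{equation}\label{pequ:splice}
\sum_{k=a}^{b-1}r_k(z)\le\sum_{k=a}^{b-1}r_k(u)+\Upsilon\big(\|u_a-v_a\|+\|u_b-v_b\|\big).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:1}}

Starting from $v^0=v$, we construct points $v^h$ such that $r(v^h)$ is supported in the blocks with $|j-m|\le h+1$, and
\[
\kappa\|r(v^h)\|_1\le4^{-h}\eta,\qquad\|v^h-v\|_\infty\le\eta\sum_{l=0}^{h-1}4^{-l}.
\]
Given $v^h$, Assumption~\ref{ass:2} applies and provides $u\in\Sol$ with $\|u-v^h\|_q\le4^{-h}\eta$. Both $v^h$ and $u$ are within $4\eta/3\le\delta/3$ of $v$, so they lie in $\N_\delta$. Choose $a\in B_{m-h-2}$ and $b\in B_{m+h+2}$ to minimize $\|u_k-v^h_k\|$ in their blocks. Let $v^{h+1}$ equal $u$ on $(a,b)$ and $v^h$ elsewhere.

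The residual of $v^h$ vanishes outside $[a,b)$, and hence so does that of $v^{h+1}$. By \eqref{pequ:min} and \eqref{pequ:splice},
\[
\kappa\|r(v^{h+1})\|_1\le\tfrac2{330}\,4^{-h}\eta\le4^{-h-1}\eta.
\]
This continues the construction. The increment $v^{h+1}-v^h$ has $\ell^q$ norm at most $4^{-h}\eta$, and it vanishes on $B_j$ if $|j-m|>h+2$. Thus $v^h$ converges to a point $s$ with zero residual, and
\[
[s-v]_j\le\eta\sum_{h\ge|j-m|-2}4^{-h}=\tfrac{64}3\,4^{-|j-m|}\eta.\qquad\qed
\]

\subsection{Proof of Theorem~\ref{thm:1}}

Fix $y\in\N_{\epsilon_0}$. For $s\in\Sol$, define
\[
E_j(s)=[y-s]_j,\qquad A_i(s)=\sum_j2^{-|i-j|}E_j(s),
\]
and let $\mathcal K=\{s\in\Sol:A_i(s)\le A_i(y^\star)\text{ for all }i\}$. For $s\in\mathcal K$ we have $E_i(s)\le A_i(y^\star)\le3D\epsilon_0$. Hence $\mathcal K\subseteq\N_{4D\epsilon_0}\subseteq\N_{\delta/2}$. The set $\mathcal K$ is compact and contains $y^\star$. Let $s$ minimize $\sum_jE_j$ over $\mathcal K$, and write $E_j$ and $A_i$ for the values at $s$.

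Let $R_m$ be the sum of $r_k(y)$ over $k\in B_{m-1}\cup B_m\cup B_{m+1}$. We claim that
\begin{equation}\label{pequ:cacc}
E_m\le66\kappa R_m+\tfrac15(E_{m-1}+E_{m+1})\qquad\text{for all }m.
\end{equation}
Choose $a\in B_{m-1}$ and $b\in B_{m+1}$ to minimize $\|y_k-s_k\|$ in their blocks. Let $v$ equal $y$ on $(a,b)$ and $s$ elsewhere. Then $v\in\N_{\delta/2}$, and its residual is supported in $[a,b)$. By \eqref{pequ:min} and \eqref{pequ:splice},
\begin{equation}\label{pequ:eta}
\eta:=\kappa\|r(v)\|_1\le\kappa R_m+(E_{m-1}+E_{m+1})/330.
\end{equation}
Since $r_k(y)\le2\Upsilon\epsilon_0$, this gives $\eta\le7\Upsilon\kappa D\epsilon_0=\delta/4$. Let $s'\in\Sol$ be the repair of $v$ from Lemma~\ref{lem:1}. We have $[y-v]_m=0$ and $[y-v]_j\le E_j$ for all $j$, so
\[
E_j(s')\le E_j-E_m\mathbf 1_{j=m}+22\cdot4^{-|j-m|}\eta.
\]
Using $2^{-|i-j|}\le2^{-|i-m|}2^{|j-m|}$ and $\sum_j2^{-|j-m|}=3$, we obtain
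\[
A_i(s')\le A_i-2^{-|i-m|}(E_m-66\eta)\quad\text{for all }i,\qquad\sum_jE_j(s')\le\sum_jE_j-(E_m-66\eta).
\]
If $E_m>66\eta$, then $s'$ belongs to $\mathcal K$ and contradicts the minimality of $s$. Hence $E_m\le66\eta$, and \eqref{pequ:cacc} follows from \eqref{pequ:eta}.

Multiply \eqref{pequ:cacc} by $2^{-|i-m|}$ and sum over $m$. Since $2^{-|t-1|}+2^{-|t+1|}\le\frac52\,2^{-|t|}$ for every integer $t$,
\[
A_i\le66\kappa\sum_m2^{-|i-m|}R_m+\tfrac12A_i.
\]
Therefore $E_i\le A_i\le132\kappa\sum_m2^{-|i-m|}R_m$. Let $k\in B_i$ and $l\in B_j$. The coefficient of $r_l(y)$ in the last sum is at most $\frac72\,2^{-|i-j|}\le7\cdot2^{-|k-l|/D}$. Thus
\[
\|y_k-s_k\|\le E_i\le924\kappa\sum_l2^{-|k-l|/D}r_l(y).\qquad\qed
\]

\section{Proofs of Results in Sections~\ref{sec:4.2} and~\ref{sec:4.3}}\label{app:C}

Fix a step and drop its index. For $v$ supported in the window, let $\ell(v)^2$ be the first sum in \eqref{pro:3}, and let $Z(v)^2=\sum_{k=n_1}^{n_2-1}w_k^2\,r_k(y+v)^2$. On the window the weights are at least $1$, and $w_k\le2w_{k+1}$. If $y,y+v\in\N_\delta$, the weighted Taylor remainders of the $F_k$ therefore have $\ell^2$ norm at most
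\begin{equation}\label{pequ:taylor}
\frac\Upsilon2\sum_{k=n_1}^{n_2-1}w_k\big(\|v_k\|^2+\|v_{k+1}\|^2\big)\le2\Upsilon\|wv\|_2^2.
\end{equation}
Distance functions are $1$-Lipschitz, so $|Z(v)-\ell(v)|\le2\Upsilon\|wv\|_2^2$.

\subsection{Proof of Theorem~\ref{thm:2}}

Let $s$ be the solution given by \eqref{equ:decay} for $y=y^i$, and let $e$ be the restriction of $s-y$ to the window. Since $w_k/w_l\le\rho^{-|k-l|}$, the Schur test and \eqref{equ:Gamma} give $\|we\|_2\le\Gamma V$. In particular $\|e\|_\infty\le\epsilon_0$, so $y+e\in\N_\delta$. As $Z(e)=0$, we get $\ell(e)\le2\Upsilon\Gamma^2V^2\le\mu\Gamma V$. Comparing $\Delta$ with $e$ in \eqref{pro:3} yields
\[
\ell(\Delta)^2+\mu^2\|w\Delta\|_2^2\le2\mu^2\Gamma^2V^2.
\]
Hence $\|w\Delta\|_2\le\sqrt2\,\Gamma V\le\epsilon_0$, so $y+\Delta\in\N_\delta$, and
\[
Z(\Delta)\le\sqrt2\,\mu\Gamma V+4\Upsilon\Gamma^2V^2\le4\mu\Gamma V.
\]
This proves \eqref{equ:step}. To bound $V_{i+1}$, we divide the conditions into three groups.

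\noindent{\bf Case 1:} $k<n_1$. Here $w^{i+1}_k=\rho^Lw_k$. These residuals are unchanged, except that $r_{n_1-1}$ may grow by $\Upsilon\|\Delta_{n_1}\|$. Since $w_{n_1-1}\le w_{n_1}$, the group contributes at most $\rho^L(V+2\Upsilon\Gamma V)\le3\Upsilon\Gamma\rho^LV$.

\noindent{\bf Case 2:} $n_1\le k<\tau_i$. These residuals are those of $y+\Delta$, except that $r_{\tau_i-1}$ may be larger by $\Upsilon\|\Delta_{\tau_i}\|$. The choice of $\tau_i$ gives $\|\Delta_{\tau_i}\|\le2\Gamma VL^{-1/2}$. In the next window, stage $\tau_i-1$ has depth in $[0,2L]$ and thus weight $1$. Since $w^{i+1}_k\le\rho^{-L}w_k$ for all $k$, the group contributes at most $4\mu\Gamma\rho^{-L}V+2\Upsilon\Gamma L^{-1/2}V$.

\noindent{\bf Case 3:} $k\ge\tau_i$. The indices $\tau_i$ increase with $i$, so these stages have never been changed. Their residuals are those of $y^0$. Since $\tau_i>n_2(i+1)-2L$, the group contributes at most $U_{i+1}$.

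Adding the three contributions gives \eqref{equ:rec}.\qed

\subsection{Proof of Theorem~\ref{thm:3}}

We let $i$ run over all nonnegative integers; steps with $n_1(i)>N$ are zero. By \eqref{equ:omega},
\begin{equation}\label{pequ:sums}
\sum_{j\le2L}\omega(j)\le\Lambda,\qquad\sum_{j=0}^M\frac1{\omega(j)}\le\Lambda.
\end{equation}
Each stage has a different depth at each step. The Schur test therefore gives $\|U\|_p\le\Lambda\|r(y^0)\|_p$. In particular $U_i\le2\Upsilon\Lambda\epsilon$. Also $V_0\le U_0$, since all conditions have index $k\ge0\ge n_2(0)-2L$.

We show by induction that $V_i\le4\Upsilon\Lambda\epsilon$ and that Theorem~\ref{thm:2} applies at every step. Suppose the bound holds up to index $i$ and the theorem applied at all earlier steps. By \eqref{equ:step}, $\|\Delta^h_k\|\le2\Gamma V_h/w^h_k$ for $h<i$. With \eqref{pequ:sums}, this gives $\|y^i-y^0\|_\infty\le8\Upsilon\Gamma\Lambda^2\epsilon$. By \eqref{equ:cond}, $y^i\in\N_{\epsilon_0}$ and $2\Gamma V_i\le\epsilon_0\wedge(\mu/\Upsilon)$. Theorem~\ref{thm:2} thus applies and yields
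\[
V_{i+1}\le\big(\tfrac16+\tfrac16+\tfrac19\big)V_i+U_{i+1}\le\tfrac12V_i+U_{i+1}.
\]
This completes the induction. It also shows that $\hat y\in\N_{\epsilon_0}$ and
\[
\|V\|_p\le2\|U\|_p\le2\Lambda\|r(y^0)\|_p.
\]
Another use of the Schur test gives $\|\hat y-y^0\|_p\le2\Gamma\Lambda\|V\|_p$, which proves \eqref{equ:stable}.

Now let $k\in[n_1(i),n_1(i+1))$. Since $M\ge3L$, we have $k+1<\tau_i$ and $w^i_k\ge\rho^{3L-M}$. By \eqref{equ:step} and \eqref{equ:cond},
\[
r_k(y^{i+1})\le4\mu\Gamma\rho^{M-3L}V_i\le\rho^{M-2L}V_i.
\]
Of these $L$ residuals, only the last changes afterward. It changes at step $i+1$, by at most $\Upsilon\|\Delta^{i+1}_{n_1(i+1)}\|\le2\Upsilon\Gamma\rho^{M-2L}V_{i+1}$. Since $2\Upsilon\Gamma\le L$,
\[
\|r(\hat y)\|_p\le(L+2\Upsilon\Gamma)\rho^{M-2L}\|V\|_p\le\Lambda\rho^{M-2L}\|V\|_p.
\]
This proves \eqref{equ:res}. Finally, \eqref{equ:decay} applied to $\hat y$ gives $s\in\Sol$ with $\|\hat y-s\|_p\le\Gamma\|r(\hat y)\|_p$ for all $p$, which proves \eqref{equ:super}.\qed

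\subsection{Proof of Theorem~\ref{thm:4}}

Theorem~\ref{thm:1} gives (a)$\Rightarrow$(b), and Theorem~\ref{thm:3} gives (b)$\Rightarrow$(c). For (c)$\Rightarrow$(d), take $p=q=1$ and choose $M$ with $C\rho^M\le1/2$.

Assume (d), with $C\ge1$ without loss of generality, and put $\delta'=(\epsilon\wedge\delta)/(1+2C)$. Let $y\in\N_{\delta'}$ with $\|r(y)\|_1\le\delta'$, and iterate the map from $y$. The residual halves each time, so the total $\ell^q$ displacement is at most $2C\|r(y)\|_1$. The iterates thus remain in $\N_{\epsilon\wedge\delta}$ and converge to a solution within that distance of $y$. This is (a) with $\kappa=2C$ and radius $\delta'$.\qed

\section{Proofs of Results in Section~\ref{sec:4.4}}\label{app:D}

\subsection{Proof of Lemma~\ref{lem:2}}

Let $b=F(y)-\pi$, so that $\|b\|_\infty\le2\Upsilon\delta$. Fix $h$ with $\|h\|_p=1$. For small $t>0$, Assumption~\ref{ass:3} with $b'=b-th$ gives $y'$ such that $\|y'-y\|_p\le\kappa t$ and
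\[
\pi':=F(y')-b'=\pi+J(y'-y)+th+o(t)\in Q.
\]
Since $\pi_k$ is a nearest point, $b_k^\top(\pi'_k-\pi_k)\le\frac12\|\pi'_k-\pi_k\|^2=O(t^2)$. Hence $\nu^\top(\pi'-\pi)\le O(t^2)$. Dividing by $t$ and letting $t\to0$ gives $\nu^\top h\le\kappa\|J^\top\nu\|_{p'}$, where $p'$ is the conjugate exponent. Therefore
\[
\|\nu\|_{p'}\le\kappa\|J^\top\nu\|_{p'}.
\]
The same holds for $\chi\nu$ with $\chi_k=\theta^{|j-k|}$, since this vector also satisfies the hypothesis. Only conditions $k-1$ and $k$ involve $y_k$, so
\[
\|(J^\top(\chi\nu))_k-\chi_k(J^\top\nu)_k\|\le\Upsilon|\chi_{k-1}-\chi_k|\,\|\nu_{k-1}\|\le\Upsilon(\theta^{-1}-1)\chi_{k-1}\|\nu_{k-1}\|=\frac{\chi_{k-1}\|\nu_{k-1}\|}{2\kappa}.
\]
Thus $\|\chi\nu\|_{p'}\le\kappa\|\chi J^\top\nu\|_{p'}+\frac12\|\chi\nu\|_{p'}$, and $\|\nu_j\|\le\|\chi\nu\|_{p'}\le2\kappa\|\chi J^\top\nu\|_1$.\qed

\subsection{Proof of Theorem~\ref{thm:5}}

Put $R_0=\|r(y^0)\|_\infty\le R$ and $\alpha=1/(2\mu^2\Gamma'^2)$, so that $\rho^2=1-\alpha/2$. We have $\rho\ge1/2$. Also $\rho^2\ge\theta$, because $\alpha/2\le1/\Gamma'\le1-\theta$. In this proof $V_i$ involves the window only:
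\[
V_i^2=\sum_{k=n_1}^{n_2-1}(w^i_k)^2\,r_k(y^i)^2.
\]
We prove by induction that $V_i^2\le4R_0^2/\alpha$, which implies $V_i\le3\mu\Gamma'R_0$. It holds for $i=0$, since $V_0\le R_0/\rho$.

Suppose it holds up to index $i$. Comparing each step with zero gives $\|w^h\Delta^h\|_2\le V_h/\mu\le3\Gamma'R_0$ for $h\le i$. Summing over depths, the iterates up to $y^{i+1}$ are within $CR_0$ of $y^0$ at every stage. They therefore lie in $\N_\delta$.

Drop the index $i$. On the window, let $\zeta_k=w_k(F_k-\pi_k)$ and $u=w\Delta$. Let $A$ be the Jacobian of the window conditions, with row block $k$ multiplied by $w_k$ and column block $k$ divided by $w_k$. Then $\|\zeta\|=V$ and $\|A\|\le3\Upsilon\le\mu$. Apply Lemma~\ref{lem:2} to $\nu=w\zeta$, extended by zero, and note that $J^\top\nu=w\,A^\top\zeta$. This gives
\[
\|\zeta_j\|\le2\kappa\sum_k(\theta/\rho)^{|j-k|}\,\|(A^\top\zeta)_k\|.
\]
Since $\theta/\rho\le\sqrt\theta$, the Schur test yields $V\le\Gamma'\|A^\top\zeta\|$. The vector $u$ minimizes $\|\zeta+Au\|^2+\mu^2\|u\|^2$, so
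\begin{equation}\label{pequ:descent}
\|\zeta+Au\|^2+\mu^2\|u\|^2=V^2-\zeta^\top A(A^\top A+\mu^2I)^{-1}A^\top\zeta\le(1-\alpha)V^2.
\end{equation}

Let $Z$ be the weighted residual of $y^{i+1}$ on the same window. By \eqref{pequ:taylor}, $Z\le\|\zeta+Au\|+2\Upsilon\|u\|^2$. We also have $\|\zeta+Au\|\le V$, $\|u\|\le V/\mu$, $8\Upsilon V\le\mu^2$, and $3\Upsilon\le\mu$. Hence
\begin{equation}\label{pequ:Z}
Z^2+2\Upsilon^2\|u\|^2\le\|\zeta+Au\|^2+\Big(4\Upsilon V+\frac{4\Upsilon^2V^2}{\mu^2}+2\Upsilon^2\Big)\|u\|^2\le(1-\alpha)V^2,
\end{equation}
by \eqref{pequ:descent}, because the bracket is at most $(\frac12+\frac1{16}+\frac29)\mu^2\le\mu^2$.

The shift divides the weights by $\rho$, removes condition $n_1$, and adds condition $n_2$. The residual of the latter is at most $R_0+\Upsilon\|u\|$. Thus
\[
\rho^2V_{i+1}^2\le Z^2+2\Upsilon^2\|u\|^2+2R_0^2\le(1-\alpha)\frac{4R_0^2}\alpha+2R_0^2=\rho^2\,\frac{4R_0^2}\alpha.
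\]
This completes the induction and proves the first bound in \eqref{equ:global}.

By \eqref{pequ:Z}, condition $n_1(i)$ leaves the window with residual at most $\rho^MV_i$. This residual changes only once more, at step $i+1$, by at most $3\Upsilon\Gamma'\rho^MR_0$. The total is at most $3(\mu+\Upsilon)\Gamma'\rho^MR_0\le4\mu\Gamma'\rho^MR_0$, which is the second bound.

Finally, suppose $4\mu\Gamma'\rho^M\le1$, so that $\|r(\hat y)\|_\infty\le R$. For the purpose of the proof, rerun the method repeatedly from $\hat y$, with the same $\mu$ and $\rho$ and with a lookahead $M'$ such that $4\mu\Gamma'\rho^{M'}\le1/2$. The argument above applies to each run as long as the iterates remain in $\N_\delta$. Each run halves the residual, so the total displacement from $\hat y$ is at most $2C\|r(\hat y)\|_\infty$. All iterates are then within $3CR$ of $y^0$, and hence do lie in $\N_\delta$. Their limit is the required solution.\qed

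\end{document}
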